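# On the Divergence of Policy Gradient in Decoupled Linear Quadratic Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear quadratic (LQ) potential games in which each agent applies memoryless feedback to its own state. Fix noise-free, controllable, invertible dynamics, and let the initial states have cross-correlations of full rank, however weak. For almost every positive definite cost, we prove that the potential has exponentially many disjoint *traps* once the horizon exceeds the agents' state dimensions. From a trap, gradient flow sends the gains to infinity while the Nash gap stays bounded away from zero. For $N$ scalar agents and horizon $t_f$, the number of traps is exactly $(2^N-1)^{t_f-1}-1$. In this case there are also $2^N-2$ traps that no gradient step, of any length, can leave without raising the potential. This disproves a published convergence claim. For each initialization density, we construct a scalar game in which gradient flow succeeds with probability at most $2^{-(N-1)(t_f-1)}$ plus an arbitrarily small error. Small process noise turns traps into local minima that are not equilibria. Without noise, one remembered action per agent removes every trap.

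## 1 Introduction

Vehicles in a formation and firms in a market each steer their own system, but their losses depend on one another. Policy gradient lets such agents learn by descending their individual losses. For the single-agent LQ regulator, it converges globally [2]. In general-sum LQ games it can avoid equilibria, cycle or lose stability [3,4], although a natural gradient variant converges under sufficient noise [5].

Potential games are a natural place to seek better guarantees, because all agents then descend one function. Hosseinirad, Salizzoni, Alian Porzani and Kamgarpour [1] showed that decoupled dynamics, decoupled state feedback and pairwise symmetric couplings yield a potential game; see [6] for continuous time. They argued that policy gradient with Wolfe step sizes converges to a stationary point. They also noted that quadratic invariance fails, so the guarantees based on it [7,8] do not apply. Still, all twenty of their simulated runs reached the same point.

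Plank and Zhang [9] later proved global linear convergence in a continuous-time version with affine policies and *independent* initial states and noises. This leaves the case of correlated initial states, which is where best responses interact in the model of [1]. One might hope for global convergence there too, at least for generic costs or weak correlation. We show that it fails generically, at every nonzero strength of correlation.

The closest negative results concern constructed instances. Feng and Lavaei [10] built infinite-horizon systems whose stabilizing decentralized gains form exponentially many components, and Ding, Feng and Lavaei [11] proposed long steps to jump between components. Liu, Jing and Wang [12] observed loss of coercivity and of convergence for action-dependent policies. Spurious valleys have also been studied in neural networks [13] and sparse matrix factorization [14]. Our setting has no stability constraint. Our lower bound holds for every plant satisfying rank conditions and for almost every cost, and in the scalar case we obtain the exact count.

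### 1.1 Contributions

We consider $N$ agents with controllable, invertible dynamics, state dimensions $n^i$ and horizon $t_f$. The dynamics are noise-free unless stated otherwise.

- If the cross-correlation of each agent with agent 1 has full row rank, almost every positive definite cost has at least $2^p-1$ disjoint traps, where $p=\sum_{i\ge2}\max(t_f-n^i,0)$ (Theorem 6). For pairwise correlated scalar agents, the number is exactly $(2^N-1)^{t_f-1}-1$ (Theorem 7).
- Gradient flow diverges from every trap (Proposition 8). In almost every such scalar game, there is an open set of initial gains from which policy gradient diverges under *every* choice of Wolfe steps (Theorem 9). For any initialization density, some scalar game makes the success probability of gradient flow exponentially small (Theorem 11).
- The traps disappear if the initial states are uncorrelated or if each agent remembers its last action (Proposition 12). Under small independent noise, each trap contains a local minimum that is not an equilibrium (Proposition 13).

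Section 2 introduces the games, Section 3 counts their traps, and Section 4 treats policy gradient. Section 5 concludes, and Appendix A covers noise.

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$, and $\mathbb 1$ is the all-ones vector. Superscripts index agents and subscripts index time. The block of a matrix $Q$ belonging to agents $i,j$ is $(Q)_{ij}$. The Euclidean norm is $|\cdot|$, and $\langle\cdot,\cdot\rangle$ is the trace inner product on tuples of symmetric matrices. A component always means a connected component.

## 2 Linear quadratic game setup

We recall the games of [1], with desired states equal to zero. We then define traps and introduce the coordinates used in the proofs.

### 2.1 Decoupled LQ potential games

Let $N\ge2$ and $t_f\ge2$. Agent $i$ has state $x^i_t\in\mathbb R^{n^i}$, a scalar action, and gains $k^i=(k^i_0,\dots,k^i_{t_f-1})$:
$$x^i_{t+1}=A^ix^i_t+b^iu^i_t,\qquad u^i_t=-k^i_tx^i_t. \tag{1}$$
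The initial state is random, with second moments $\Sigma^{ij}=\mathbb E[x^i_0(x^j_0)^\top]$. In terms of the joint state and action, the loss of agent $i$ is
$$J^i(k)=\mathbb E\Big[\sum_{t=1}^{t_f}x_t^\top Q^i_tx_t+\sum_{t=0}^{t_f-1}u_t^\top R^i_tu_t\Big].$$
The weight matrices are symmetric and satisfy conditions (C1) and (C2) of [1], namely $(Q^i_t)_{ij}=(Q^j_t)_{ij}$ and $(R^i_t)_{ij}=(R^j_t)_{ij}$. Let $Q_t$ and $R_t$ be the matrices with these blocks, and set
$$\Pi(k)=\mathbb E\Big[\sum_{t=1}^{t_f}x_t^\top Q_tx_t+\sum_{t=0}^{t_f-1}u_t^\top R_tu_t\Big],\qquad \Pi^*=\inf_k\Pi(k).$$
The difference $J^i-\Pi$ does not depend on $k^i$, so $\Pi$ is a potential.

**Standing assumptions.** Throughout, $Q_t\succeq0$, $R_t\succ0$ and $\Sigma^{ii}\succ0$. Each $A^i$ is invertible and each pair $(A^i,b^i)$ is controllable.

We call $\theta=(Q_1,\dots,Q_{t_f},R_0,\dots,R_{t_f-1})$ the *cost*. Equilibria and gradient dynamics depend on the losses only through $\theta$. Let $\Theta$ be the open cone of costs whose matrices are all positive definite. "Almost every cost" refers to Lebesgue measure on $\Theta$, with the dynamics and $\Sigma$ held fixed.

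### 2.2 Nash equilibria and traps

**Definition 1.** The *Nash gap* of $k$ is
$$\operatorname{gap}(k)=\max_{i\in[N]}\Big[J^i(k)-\inf_{\tilde k^i}J^i(\tilde k^i,k^{-i})\Big].$$
A *Nash equilibrium* is a point with zero gap.

**Definition 2.** A component $C$ of a set $\{k:\Pi(k)<\alpha\}$ is a *spurious valley* if $\inf_C\Pi>\Pi^*$. It is a *trap* if, in addition, it contains no stationary point of $\Pi$.

The first notion is adapted from [13]. A trap is open, and no continuous path along which $\Pi$ is non-increasing can leave it.

We work with closed-loop responses, as in system level synthesis [15]. A *response* $v$ consists of row vectors $v^i_t\in\mathbb R^{1\times n^i}$ for $0\le t<t_f$. It determines the matrices
$$\Phi^i_0=I,\qquad \Phi^i_{t+1}=A^i\Phi^i_t+b^iv^i_t .$$
A gain $k$ produces the response $v(k)$ defined recursively by $v^i_t=-k^i_t\Phi^i_t$. Then $x^i_t=\Phi^i_tx^i_0$, $u^i_t=v^i_tx^i_0$, and
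$$\Phi^i_t=(A^i-b^ik^i_{t-1})\cdots(A^i-b^ik^i_0). \tag{2}$$

For any response, define the moments $M(v)=(X_1,\dots,X_{t_f},U_0,\dots,U_{t_f-1})$ by
$$(X_t)_{ij}=\Phi^i_t\Sigma^{ij}(\Phi^j_t)^\top,\qquad (U_t)_{ij}=v^i_t\Sigma^{ij}(v^j_t)^\top .$$
Put $F(v)=F_\theta(v)=\langle\theta,M(v)\rangle$, so that $\Pi(k)=F(v(k))$. The function $F$ is quadratic and is bounded below by a positive multiple of $|v|^2$. Hence it is strongly convex, with a unique minimizer $v^*$.

Call a response *regular* if $\Phi^i_t$ is invertible for all $i$ and all $t<t_f$. Call $k$ regular if $v(k)$ is regular.

**Lemma 3.**

(a) Regular responses are dense, and $k\mapsto v(k)$ is a diffeomorphism from the regular gains onto the regular responses.

(b) We have $\Pi^*=F(v^*)$. A regular $k$ is stationary only if $v(k)=v^*$.

(c) There is $c>0$ such that $\operatorname{gap}(k)\ge c\,(\Pi(k)-\Pi^*)$ for all $k$. Thus $k$ is a Nash equilibrium if and only if $v(k)=v^*$.

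*Proof.* Each $\det\Phi^i_t$ is a polynomial in $v^i$ that is nonzero at $v^i=0$, which gives density. The inverse map is $k^i_t=-v^i_t(\Phi^i_t)^{-1}$. This proves (a), and (b) follows.

Statement (a) also holds agent by agent. The infimum of $\Pi$ over $k^i$ therefore equals the minimum of $F$ over $v^i$. If the eigenvalues of $\nabla^2F$ lie in $[\underline h,\overline h]$, with $\underline h>0$, then at $v=v(k)$,
$$\operatorname{gap}(k)\ge\max_i\frac{|\nabla_{v^i}F|^2}{2\overline h}\ge\frac{|\nabla F|^2}{2N\overline h}\ge\frac{\underline h}{N\overline h}\,(\Pi(k)-\Pi^*).\qquad\square$$

With the model in hand, one can thus find $v^*$ from a linear system. The following example shows why descent in the gains can fail nonetheless.

**Example 1.** Consider a formation game of the type in [1], with $t_f=2$ and
$$x^1_{t+1}=-x^1_t+u^1_t,\qquad x^2_{t+1}=x^2_t+u^2_t,\qquad x^1_0=x^2_0,\quad \mathbb E[(x_0^1)^2]=1 .$$
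For $r^1=500$ and $r^2=\delta\in(0,0.1)$, let
$$J^i=\mathbb E\big[(x^1_1-x^2_1)^2+500(x^1_2-x^2_2)^2+r^i\big((u^i_0)^2+(u^i_1)^2\big)\big].$$
Then $\Pi(0)=4$. Let $C$ be the component of $\{\Pi<5\}$ containing $k=0$.

On $C$ we have $|v^1_t|<0.1$ and $|\Phi^1_2-\Phi^2_2|<0.1$. Hence $\Phi^1_1\in(-1.1,-0.9)$, $\Phi^1_2\in(0.8,1.2)$ and $\Phi^2_2>0.7$. By (2), $\Phi^2_1$ cannot vanish on $C$. It equals $1$ at $k=0$, so it stays positive, and $\Pi\ge J^2>0.81$ on $C$.

However, agent 2 can copy the trajectory of agent 1, with loss at most $(2.1^2+2.3^2)\delta<10\delta$. Doing so at $k^1=0$ gives $\Pi^*\le8\delta<0.81$. All points of $C$ are regular, so $C$ is a trap by Lemma 3(b).

## 3 Traps in LQ potential games

In Example 1, agent 2 needs to change the sign of an intermediate state. Passing through zero would erase the information it needs later. We now show that this obstruction is generic.

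### 3.1 Sufficient conditions for a trap

For $\mathcal I\subseteq[N]\times[t_f-1]$ and $\sigma\in\{\pm1\}^{\mathcal I}$, define
$$O_\sigma=\{v:\sigma_{it}\det\Phi^i_t>0\text{ for all }(i,t)\in\mathcal I\},\qquad D_\sigma=\overline{O_\sigma},$$
$$V_\sigma=\min_{D_\sigma}F,\qquad W_\sigma(\alpha)=\{k:v(k)\in O_\sigma,\ \Pi(k)<\alpha\}.$$
The set $O_\sigma$ is nonempty by (2), because $\det(A^i-b^ik^i_t)=\det A^i\,(1-k^i_t(A^i)^{-1}b^i)$ can take either sign.

**Lemma 4.** Suppose that $V_\sigma>\Pi^*$, and that $\Phi^1_{t_f},\dots,\Phi^N_{t_f}$ are invertible at every minimizer of $F$ on $D_\sigma$. Then, for all $\alpha>V_\sigma$ close enough to $V_\sigma$, the set $W_\sigma(\alpha)$ is nonempty and each of its components is a trap.

*Proof.* The sublevel sets of $F$ are compact. For $\alpha$ close to $V_\sigma$, all $\Phi^i_{t_f}$ are therefore invertible on $D_\sigma\cap\{F<\alpha\}$. The set $W_\sigma(\alpha)$ is open, and it is nonempty by Lemma 3(a).

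Let $k$ lie in its closure, with $\Pi(k)<\alpha$. Then $v(k)\in D_\sigma$, so every $\Phi^i_{t_f}$ is invertible. By (2), so is every $\Phi^i_t$. Hence $k$ is regular, the sign inequalities are strict, and $k\in W_\sigma(\alpha)$.

Thus $W_\sigma(\alpha)$ is a union of components of $\{\Pi<\alpha\}$. On it, $\Pi\ge V_\sigma>\Pi^*$, and Lemma 3(b) excludes stationary points. $\square$

The next lemma will verify the invertibility hypothesis. Its use of the value function follows an idea from generic semialgebraic optimization [16]. Here only the stage weights may be perturbed, so arbitrary linear perturbations of $F$ are unavailable.

We use two standard facts [17]. A semialgebraic function on an open set is $C^2$ on an open semialgebraic subset of full measure. The boundary of a semialgebraic set has measure zero.

**Lemma 5.** Let $D$ be a nonempty closed semialgebraic set of responses, and let $\psi$ be a polynomial in the moments. For almost every cost, the following holds. If $v$ minimizes $F_\theta$ on $D$, $\psi(M(v))=0$, and the line $v+\mathbb Rw$ lies in $D$, then
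$$\frac{d}{ds}\psi(M(v+sw))\Big|_{s=0}=0 .$$

*Proof.* The function $V(\theta)=\min_DF_\theta$ is semialgebraic. Let $\Theta'$ be an open semialgebraic set of full measure on which it is $C^2$. If $\theta\in\Theta'$ and $v$ is a minimizer, then $V(\theta')\le\langle\theta',M(v)\rangle$ for all $\theta'$, with equality at $\theta$. Hence $\nabla V(\theta)=M(v)$.

The set $\{\theta\in\Theta':\psi(\nabla V(\theta))=0\}$ is semialgebraic, so it suffices to treat its interior points. At such a point, put $\Delta=\nabla\psi(M(v))$. Differentiating $\psi(\nabla V)=0$ gives $\nabla^2V(\theta)\Delta=0$. Consequently,
$$V(\theta+\varepsilon\Delta)=V(\theta)+\varepsilon\langle\Delta,M(v)\rangle+o(\varepsilon^2). \tag{3}$$

Write $M(v+sw)=M(v)+sM_1+s^2M_2$. Minimality along the line gives $\langle\theta,M_1\rangle=0$. For any real $r$, the feasible point $v+\varepsilon rw$ gives
$$V(\theta+\varepsilon\Delta)\le V(\theta)+\varepsilon\langle\Delta,M(v)\rangle+\varepsilon^2\big(r\langle\Delta,M_1\rangle+r^2\langle\theta,M_2\rangle\big)+O(\varepsilon^3).$$
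By (3), the coefficient of $\varepsilon^2$ is nonnegative for every $r$. Therefore $\langle\Delta,M_1\rangle=0$, and this is the derivative in the statement. $\square$

### 3.2 A lower bound for arbitrary state dimensions

**Theorem 6.** Suppose that $\Sigma^{i1}$ has full row rank for every $i$, and let
$$p=\sum_{i=2}^N\max(t_f-n^i,0).$$
For almost every cost, the game has a unique Nash equilibrium and at least $2^p-1$ pairwise disjoint traps.

If agent 1 has the largest state dimension, the rank condition holds for almost every $\Sigma$. It places no lower bound on the size of the correlations.

*Proof.* Take $\mathcal I=\{(i,t):i\ge2,\ 1\le t\le t_f-n^i\}$, so that $|\mathcal I|=p$. Let $D$ be one of the sets $D_\sigma$ or the whole response space, and let $v$ minimize $F$ on $D$. Call agent $i$ *constrained* if $D=D_\sigma$ and $i$ appears in $\mathcal I$. Agent 1 is never constrained.

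We apply Lemma 5 to finitely many sets and polynomials, none of which depends on $\theta$. We discard the union of the resulting null sets.

*Step 1: an unconstrained agent has $\Phi^i_t$ invertible for all $t\le t_f$.* Drop the index $i$. Write $X=\Phi_t\Sigma^{ii}\Phi_t^\top$, let $X_+$ be the same block at time $t+1$, and put $U=(U_t)_{ii}$ and $Y=v_t\Sigma^{ii}\Phi_t^\top$. For every response,
$$X_+-AXA^\top-Ubb^\top=bYA^\top+AY^\top b^\top .$$
The right side is an injective linear function of $Y$, because $b\neq0$ and $A$ is invertible. Hence $Y$ is a fixed affine function of the moments, and
$$\psi=\det X+Y\operatorname{adj}(X)A^{-1}b$$
is a polynomial in the moments. When $\Phi_t$ is invertible,
$$\psi=\det X\,\big(1+v_t\Phi_t^{-1}A^{-1}b\big)=\det X\,\frac{\det\Phi_{t+1}}{\det(A\Phi_t)} .$$
A change of $v_t$ alone stays in $D$ and leaves $\Phi_t$ fixed. In a suitable direction, it changes $\psi$ at a nonzero rate. Lemma 5 therefore gives $\psi\ne0$ at the minimizer, so $\Phi_{t+1}$ is invertible. Induction from $\Phi_0=I$ proves the claim.

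*Step 2: a constrained agent has $\Phi^i_{t_f}$ invertible.* The last $n^i$ vectors $v^i_{t_f-n^i},\dots,v^i_{t_f-1}$ do not enter the sign conditions. Changing them preserves $O_\sigma$, and hence $D_\sigma$. By controllability, such changes can alter $\Phi^i_{t_f}$ by an arbitrary matrix.

By Step 1, $\Sigma^{i1}(\Phi^1_{t_f})^\top$ has full row rank. Choose $n^i$ of its columns that form an invertible matrix $G$. Then $\Phi^i_{t_f}G$ is a square submatrix of $X_{t_f}$, and lines in $D$ through $v$ move it in every direction.

Suppose its rank is $r<n^i$. Choose a submatrix of order $r+1$ that contains a nonsingular submatrix of order $r$; for $r=0$, choose any entry. Its determinant vanishes, but has nonzero derivative with respect to the complementary entry. This contradicts Lemma 5, applied to all minors of $X_{t_f}$.

*Step 3: counting.* Step 1 on the whole space shows that $v^*$ is regular. By Lemma 3, there is exactly one Nash equilibrium. Moreover, $v^*$ lies in exactly one $D_\sigma$. Each of the other $2^p-1$ patterns has $V_\sigma>\Pi^*$ and satisfies Lemma 4 by Steps 1 and 2. The resulting traps are disjoint because their sign patterns differ. $\square$

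### 3.3 The exact number for scalar states

For scalar states we can say which sign patterns matter. At each intermediate time, any set of agents can be stuck near zero, except the set of all agents.

**Theorem 7.** Suppose that $n^i=1$ and $\Sigma^{ij}\ne0$ for all $i,j$. For almost every cost, there are
$$(2^N-1)^{t_f-1}-1$$
pairwise disjoint traps, and there is no larger family of pairwise disjoint spurious valleys.

The random costs in [1, Section 4.4] have a density, with $N=4$ and $t_f=10$. For any pairwise correlated initial states, those games therefore have $15^9-1>3.8\times10^{10}$ disjoint traps with probability one.

*Proof.* Write $a^i=A^i$ and $\phi^i_t=\Phi^i_t$. The vector $\phi=(\phi_1,\dots,\phi_{t_f})$ is an affine coordinate system for responses. With $\phi_0=\mathbb 1$ and $A=\operatorname{diag}(a^i)$,
$$F=\sum_{t=1}^{t_f}\phi_t^\top\tilde Q_t\phi_t+\sum_{t=0}^{t_f-1}(\phi_{t+1}-A\phi_t)^\top\tilde R_t(\phi_{t+1}-A\phi_t), \tag{4}$$
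where $(\tilde Q_t)_{ij}=(Q_t)_{ij}\Sigma^{ij}$ and $(\tilde R_t)_{ij}=(R_t)_{ij}\Sigma^{ij}/(b^ib^j)$.

Take $\mathcal I=[N]\times[t_f-1]$. Each $O_\sigma$ is now an orthant in which the coordinates $\phi_{t_f}$ are unrestricted. By Lemma 3(a), $W_\sigma(\alpha)$ is homeomorphic to a convex set, so it is connected.

For $Z\subseteq\mathcal I$, let $\phi^Z$ minimize $F$ subject to $\phi_e=0$ for $e\in Z$. Put $\mu^Z=\nabla F(\phi^Z)$, which is supported on $Z$. Call $Z$ *admissible* if it contains no full slice $[N]\times\{t\}$. There are $(2^N-1)^{t_f-1}$ admissible sets.

*Step 1: nondegeneracy.* We claim that, for almost every cost and every admissible $Z$,
$$\phi^Z_e\ne0\quad\text{for } e\in([N]\times[t_f])\setminus Z,\qquad \mu^Z_e\ne0\quad\text{for }e\in Z. \tag{5}$$
These quantities are rational functions of $\theta$, so it suffices to find one cost satisfying (5).

The substitution $\phi^i_t\mapsto\operatorname{sign}(a^i)^t\phi^i_t$ replaces $a^i$ by $|a^i|$ in (4). It otherwise changes only signs of off-diagonal entries of $\tilde Q_t$ and $\tilde R_t$. We may therefore assume $a^i>0$. Choose
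$$\tilde Q_t=I-\varepsilon(\mathbb 1\mathbb 1^\top-I),\qquad \tilde R_t=I+\varepsilon^2(\mathbb 1\mathbb 1^\top-I).$$
Since all $\Sigma^{ij}\neq0$, these come from a cost in $\Theta$ when $\varepsilon>0$ is small.

Write $F=\phi^\top H\phi-2g^\top\phi+\text{const}$. Within a time slice, the off-diagonal entries of $H$ are $-\varepsilon+O(\varepsilon^2)<0$. The blocks between consecutive slices are $-\tilde R_tA$ and their transposes, so they are entrywise negative. All other blocks vanish. The vector $g$ is positive on the first slice and zero elsewhere.

The complement $P$ of $Z$ meets every slice. Thus $H_{PP}$ is positive definite and irreducible, with nonpositive off-diagonal entries. Such a matrix has an entrywise positive inverse [18]. Hence $\phi^Z_P=H_{PP}^{-1}g_P>0$. For $e\in Z$, it follows that $\mu^Z_e=2(H_{eP}\phi^Z_P-g_e)<0$. This proves the claim. From now on, fix a cost satisfying (5).

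*Step 2: the lower bound.* We match active sets to orthants, as in linear complementarity theory [19]. For admissible $Z$, define
$$\sigma(Z)_e=\operatorname{sign}\mu^Z_e\quad(e\in Z),\qquad \sigma(Z)_e=\operatorname{sign}\phi^Z_e\quad(e\in\mathcal I\setminus Z).$$
For $\phi\in D_{\sigma(Z)}$,
$$\nabla F(\phi^Z)^\top(\phi-\phi^Z)=\sum_{e\in Z}\mu^Z_e\phi_e\ge0 .$$
So $\phi^Z$ is the unique minimizer of $F$ on $D_{\sigma(Z)}$. Its zero set is $Z$, which makes $Z\mapsto\sigma(Z)$ injective. Its terminal coordinates are nonzero by (5). If $Z\ne\emptyset$, then $\mu^Z\neq0$, so $V_{\sigma(Z)}>\Pi^*$. Lemma 4 now gives one trap for each nonempty admissible $Z$, and these traps are disjoint.

*Step 3: the upper bound.* Let $C$ be a component of $\{\Pi<\alpha\}$. Say that $\sigma$ *occurs* in $C$ if $W_\sigma(\alpha)$ meets $C$. In that case $W_\sigma(\alpha)\subseteq C$. Some pattern occurs, because regular gains are dense.

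Choose an occurring $\sigma$ with the smallest $V_\sigma$. Let $\phi$ minimize $F$ on $D_\sigma$, and let $Z$ be its zero set in $\mathcal I$. Inactive constraints can be dropped by convexity, so $\phi=\phi^Z$. We show that $Z$ is admissible.

Suppose not, and let $t$ be the first full slice of $Z$. By (4) and uniqueness of the minimizer, $\phi_s=0$ for all $s\ge t$. Perturb the coordinates before time $t$ to obtain $\hat\phi$ with the strict signs of $\sigma$ there and with $F(\hat\phi)<\alpha$. In terms of the closed-loop coefficients $c^i_s=a^i-b^ik^i_s$, the response $\hat\phi$ is produced by all gains with
$$c^i_s=\hat\phi^i_{s+1}/\hat\phi^i_s\quad(s\le t-2),\qquad c^i_{t-1}=0,\qquad c^i_s\ \text{arbitrary}\quad(s\ge t).$$
These gains form an affine space on which $\Pi$ is constant. They therefore lie in one component $C'$ of $\{\Pi<\alpha\}$.

Let $\sigma'$ be any pattern that agrees with $\sigma$ before time $t$. Choose $c^i_s=\pm1$ for $s\ge t$ and make $c^i_{t-1}$ small and nonzero, with suitable signs. Since $C'$ is open, this shows that $\sigma'$ occurs in $C'$. Taking $\sigma'=\sigma$ gives $C'=C$.

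By the choice of $\sigma$, the point $\phi$ then minimizes $F$ on the union of all these sets $D_{\sigma'}$. This union has sign constraints only before time $t$. Hence $\phi=\phi^{Z'}$, where $Z'$ is the part of $Z$ before time $t$. But $Z'$ is admissible and $\phi_t=0$, contradicting (5).

So $Z$ is admissible, and optimality on $D_\sigma$ forces $\sigma=\sigma(Z)$. If $C$ is a spurious valley, then $Z\neq\emptyset$. Finally, one pattern cannot occur in two disjoint valleys, because the sets $W_\sigma(\alpha)$ are nested in $\alpha$. This proves the upper bound. $\square$

## 4 Policy gradient in decoupled LQ potential games

We first show that policy gradient diverges from traps, in some cases under every Wolfe line search. We then treat random initialization and identify two settings without traps.

### 4.1 Divergence of policy gradient

Give agent $i$ a learning rate $\lambda^i>0$, and let $\Lambda=\operatorname{blockdiag}(\lambda^iI)$. The iteration of [1] and the corresponding flow are
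$$k(m+1)=k(m)-\eta(m)\Lambda\nabla\Pi(k(m)), \tag{6}$$
$$\dot k(\tau)=-\Lambda\nabla\Pi(k(\tau)). \tag{7}$$
The flow exists for all $\tau\ge0$, since $\int|\dot k|^2\,d\tau\le\max_i\lambda^i\,\Pi(k(0))$. With $g_m=\nabla\Pi(k(m))$ and $0<\beta_1<\beta_2<1$, the Wolfe conditions are
$$\Pi(k(m+1))\le\Pi(k(m))-\beta_1\eta(m)\,g_m^\top\Lambda g_m,\qquad g_{m+1}^\top\Lambda g_m\le\beta_2\,g_m^\top\Lambda g_m. \tag{8}$$

**Proposition 8.** Let $k(0)$ lie in a trap $C$. The flow (7) stays in $C$ and satisfies $|k(\tau)|\to\infty$. Any iteration (6) that satisfies (8) and stays in $C$ has $|k(m)|\to\infty$. In both cases, the Nash gap stays above a positive constant.

*Proof.* The flow stays in $C$ because $\Pi$ decreases along it. In either case, an accumulation point has potential at most $\Pi(k(0))$ and so belongs to $C$. It suffices to show that such a point is stationary, since $C$ contains no stationary point.

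For the flow, $\Pi$ is constant on the invariant set of accumulation points, which forces $\nabla\Pi=0$ there. For the iteration, suppose that $k(m_j)\to\bar k$ with $\nabla\Pi(\bar k)\neq0$. The first condition in (8) gives $\eta(m_j)\to0$, so $k(m_j+1)\to\bar k$. The second condition then gives $1\le\beta_2$, a contradiction. The bound on the gap follows from Lemma 3(c). $\square$

The iterates stay in $C$ whenever $\Pi\le\Pi(k(m))$ along each step segment. Wolfe steps with this property always exist, by the proof of [20, Lemma 3.1].

**Example 1 continued.** From the zero initialization, the flow diverges. At all times, agent 2 pays more than $0.08/\delta$ times the loss of an available deviation.

A longer step might jump out of a trap, as in [11]. The next theorem shows that some traps resist steps of every length. Its proof uses a perturbed form of the balancing identity for linear networks [21].

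**Theorem 9.** Under the assumptions of Theorem 7, for almost every cost, there are $2^N-2$ pairwise disjoint traps with the following property. If $k$ lies in one of them and
$$k'=k-\eta\Lambda\nabla\Pi(k),\qquad \Pi(k')\le\Pi(k),$$
for any $\eta\ge0$ and any positive learning rates, then $k'$ lies in the same trap. In particular, every iteration (6) that starts there and satisfies (8) has $|k(m)|\to\infty$.

*Proof.* Fix a cost satisfying (5). Let $S$ be a nonempty proper subset of $[N]$, and put $Z=S\times\{1\}$, $\sigma=\sigma(Z)$ and $V=V_\sigma$. We show that $W_\sigma(\alpha)$ has the stated property when $\alpha\in(V,V+1)$ is close to $V$.

Let $\phi$ and $\phi'$ be the responses of $k\in W_\sigma(\alpha)$ and of $k'$. All limits below are for $\alpha\downarrow V$, uniformly in $k$, $\eta$ and $\Lambda$. Let $B$ bound the absolute values of all coordinates on $\{F\le V+1\}$.

Strong convexity on $D_\sigma$ gives $\phi\to\phi^Z$. Fix $i\in S$ and drop this index. By (5), $|c_1|=|\phi_2/\phi_1|\to\infty$. Also, $\phi_1$ has the sign of $\mu^Z_{i1}$, and $\partial F/\partial\phi_1\to\mu^Z_{i1}\neq0$. Since $\phi_t=c_0\cdots c_{t-1}$, the chain rule gives
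$$c_0\frac{\partial\Pi}{\partial c_0}-c_1\frac{\partial\Pi}{\partial c_1}=\phi_1\frac{\partial F}{\partial\phi_1}>0. \tag{9}$$
The step is $c'_t=c_t-\eta\lambda b^2\,\partial\Pi/\partial c_t$. Multiplying (9) by $\eta\lambda b^2$, and using $c_0=\phi_1$ and $c_0'=\phi_1'$, we obtain
$$c_1(c_1-c'_1)\le c_0(c_0-c'_0)\le2B^2 .$$
Thus $c'_1/c_1\ge1-2B^2/c_1^2\ge1/2$ for $\alpha$ close to $V$. It follows that
$$|\phi'_1|=|\phi'_2/c'_1|\le2B/|c_1|\to0 .$$

This holds for every $i\in S$. Strong convexity provides a constant $h>0$ with
$$\alpha>F(\phi')\ge V+\sum_{e\in Z}\mu^Z_e\phi'_e+h\,|\phi'-\phi^Z|^2 .$$
The sum tends to zero, so $\phi'\to\phi^Z$. By (5), $\phi'$ and $\phi$ have the same strict signs outside $Z$. For $i\in S$, the sign of $\phi'_1=\phi'_2/c'_1$ then equals that of $\phi_1=\phi_2/c_1$. Hence $k'\in W_\sigma(\alpha)$. Proposition 8 gives the last assertion. $\square$

**Remark 10.** Theorem 9 contradicts the convergence of the iterates asserted in [1, Section 4.3], for almost every pairwise correlated scalar game. That argument passes from vanishing gradients to a finite limit, but the iterates need not be bounded. In particular, $\Pi$ is not coercive, although the existence proof in [1, Section 4.1] treats it as such. Theorem 6 recovers existence for almost every cost under its rank condition.

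### 4.2 Random initialization

The preceding theorems count traps but do not measure how often they are reached. We now show that no initialization density protects the flow in all games, even when the equilibrium gains are bounded.

**Theorem 11.** Fix $N,t_f\ge2$, positive learning rates, $\delta>0$, and a distribution of $k(0)$ with a density on $\mathbb R^{Nt_f}$. There is a scalar game with a unique Nash equilibrium, all of whose gains lie in $[-3,3]$, with the following property. With probability at least
$$1-2^{-(N-1)(t_f-1)}-\delta,$$
the flow (7) enters a trap. At every point of that trap, some agent can deviate and reduce its loss to at most $\delta$ times its current value.

*Proof.* Let $\mathcal I=\{2,\dots,N\}\times[t_f-1]$. We choose $\sigma\in\{\pm1\}^{\mathcal I}$ and $\varepsilon>0$ below. All agents share one initial state with unit second moment. Take $a^i=1$ for all $i$, $b^1=\varepsilon$, and $b^i=1$ for $i\ge2$. In response coordinates, the losses are
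$$J^i=(\phi^i_{t_f}-\phi^1_{t_f})^2+\varepsilon\sum_{t=1}^{t_f-1}(\phi^i_t-\sigma_{it}\phi^1_t)^2+\varepsilon^2|v^i|^2\quad(i\ge2),$$
$$J^1=\Pi=|v^1|^2+\sum_{i\ge2}J^i .$$
They satisfy (C1), (C2) and the standing assumptions.

*The limit $\varepsilon=0$.* Here the potential does not depend on $\sigma$:
$$\Pi=|k^1|^2+\sum_{i\ge2}\Big(\prod_tc^i_t-1\Big)^2 .$$
Fix $i\ge2$ and put $q=\prod_tc_t$. The flow is $\dot c_t=-2\lambda(q-1)\prod_{s\ne t}c_s$, which conserves every difference $c_s^2-c_t^2$ [21].

Almost surely the initial values $c_t^2$ are distinct. If $c_r^2$ is the smallest, then at all times
$$\prod_{s\ne r}c_s^2\ge\prod_{s\ne r}(c_s^2-c_r^2)=:\kappa>0 .$$
Hence $\frac{d}{d\tau}(q-1)^2\le-4\lambda\kappa(q-1)^2$. Since also $k^1\to0$, we have $\Pi(k(\tau))\to0$ almost surely.

Choose $\tau_0$ such that $\Pi(k(\tau_0))<1/4$ with probability greater than $1-\delta/2$. On this event, all $\phi^i_t$ are nonzero and define a sign pattern on $\mathcal I$. Let $\sigma$ be a least likely pattern. Then, with probability at least $1-2^{-|\mathcal I|}-\delta/2$,
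$$\Pi(k(\tau_0))<1/4\quad\text{and}\quad\sigma_{it}\phi^i_t<0\ \text{ for some }(i,t)\in\mathcal I. \tag{10}$$
Both conditions are open, and the flow depends continuously on $\varepsilon$. By Fatou's lemma, (10) has probability at least $1-2^{-|\mathcal I|}-\delta$ for all small $\varepsilon>0$.

*The trap.* Let $\varepsilon\le1/t_f$. On $\{\Pi<1/4\}$ we have $|v^1_t|<1/2$, so $\phi^1_t\in[1/2,3/2]$. We also have $|\phi^i_{t_f}-\phi^1_{t_f}|<1/2$, so $\phi^i_{t_f}>0$. All gains in this set are therefore regular, and the sign pattern is constant on each component.

On a component where $\sigma_{it}\phi^i_t<0$, we have $J^i\ge\varepsilon/4$. Agent $i$ can instead choose $\phi^i_s=\sigma_{is}\phi^1_s$ for $1\le s<t_f$ and $\phi^i_{t_f}=\phi^1_{t_f}$. This response is regular and has loss at most $9t_f\varepsilon^2$, which is below $\delta\varepsilon/4$ for small $\varepsilon$. Making this choice for all $i\ge2$ at $k^1=0$ shows that $\Pi^*\le4Nt_f\varepsilon^2$. By Lemma 3(b), the component is a trap when $\varepsilon$ is small.

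*The equilibrium.* The bound $F(v^*)=O(\varepsilon^2)$ implies that, at $v^*$, $v^1\to0$ and $|\phi^i_t|\to1$ as $\varepsilon\to0$. So $v^*$ is regular and the equilibrium is unique. Its gains satisfy $k^1\to0$ and $|1-k^i_t|\to1$ for $i\ge2$. They lie in $[-3,3]$ for small $\varepsilon$. $\square$

The weights in this construction depend on the initialization density and may be badly conditioned.

### 4.3 Games without traps

The traps require both correlation and the absence of memory. It was observed in [1] that remembering past states can restore quadratic invariance. To remove the traps, one scalar of memory per agent is enough.

**Proposition 12.** Every nonempty set $\{\Pi<\alpha\}$ is connected in each of the following cases.

(a) The policies are those in (1), and $\Sigma^{ij}=0$ for $i\ne j$.

(b) The correlations are arbitrary, and the policies for $t\ge1$ are enlarged to $u^i_t=-k^i_tx^i_t-\ell^i_tu^i_{t-1}$.

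*Proof.* (a) The potential is a sum of single-agent LQ costs. Move the gains along segments to their Riccati values, from the last time to the first. Once the later gains are optimal, the cost is a convex quadratic in the current gain, minimized at its Riccati value. Every point is thus joined to the same minimizer by a non-increasing path.

(b) For one agent, let $\Gamma_t$ be $\Phi_t$ with the row $v_{t-1}$ appended. A policy produces $v$ exactly when $k_0=-v_0$ and $(k_t,\ell_t)\Gamma_t=-v_t$ for $t\ge1$. Call a joint response *good* if every $\Gamma^i_t$ has full column rank.

We first show that the other responses form an algebraic set of codimension at least two. Let $n=n^i$. Controllability gives a row vector $e$ with $eA^jb=0$ for $j<n-1$ and $eA^{n-1}b=1$, and the rows $e,\dots,eA^{n-1}$ are independent. The formula $y_{t+j}=eA^j\Phi_t$, for $0\le j<n$, consistently defines row vectors with
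$$y_{t+n}=eA^n\Phi_t+v_t .$$
Thus $y_0,\dots,y_{n-1}$ are fixed and independent, while the later $y_j$ are free affine coordinates for the agent's response.

The row space of $\Gamma_t$ is spanned by $y_{t-1},\dots,y_{t+n-1}$. If $r$ of these vectors are fixed, a loss of rank amounts to a loss of rank of a free $(n+1-r)\times(n-r)$ matrix. This has codimension two, or is impossible when $r=n$.

It follows that the good responses in the open convex set $\{F<\alpha\}$ form a path-connected set. The policies producing a good response form an affine space. The pseudoinverse selects a point of that space continuously, through $(k_t,\ell_t)=-v_t\Gamma_t^{+}$. Hence the policies with good responses form a connected subset of $\{\Pi<\alpha\}$.

This subset is dense, because the remaining policies form an algebraic set that does not contain the zero policy. So $\{\Pi<\alpha\}$ is connected. $\square$

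## 5 Conclusion

For the decoupled LQ potential games of [1], global convergence of policy gradient cannot be obtained by assuming generic costs, weak correlation or a unique equilibrium. Under full-rank correlation and a horizon longer than the state dimensions, almost every positive definite cost has exponentially many traps. For pairwise correlated scalar agents, we found their exact number and showed that some resist every monotone line search. Small noise makes the potential coercive but leaves a non-equilibrium local minimum in each trap. In the noise-free game, one remembered action removes all traps.

Two questions remain open. The first is the exact number of traps for vector states. The second is how often random initialization reaches a trap when the costs are also random, since Theorem 11 is a worst-case statement.

## References

[1] S. Hosseinirad, G. Salizzoni, A. Alian Porzani, M. Kamgarpour. On linear quadratic potential games. *Automatica*, doi:10.1016/j.automatica.2025.112643. arXiv:2305.13476.

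[2] M. Fazel, R. Ge, S. Kakade, M. Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. *ICML*, 2018.

[3] E. Mazumdar, L. J. Ratliff, M. I. Jordan, S. S. Sastry. Policy-gradient algorithms have no guarantees of convergence in linear quadratic games. arXiv:1907.03712.

[4] F. Thömmes, L. Günther, K. Handwerker, B. Varga, S. Hohmann. On policy gradient dynamics in linear quadratic games. arXiv:2612.18251.

[5] B. Hambly, R. Xu, H. Yang. Policy gradient methods find the Nash equilibrium in N-player general-sum linear-quadratic games. *JMLR* 24, 2023.

[6] X. Guo, Y. Zhang. Towards an analytical framework for dynamic potential games. arXiv:2310.02259.

[7] L. Furieri, M. Kamgarpour. First order methods for globally optimal distributed controllers beyond quadratic invariance. *ACC*, 2020.

[8] L. Furieri, Y. Zheng, M. Kamgarpour. Learning the globally optimal distributed LQ regulator. *L4DC*, 2020.

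[9] P. Plank, Y. Zhang. Learning distributed equilibria in linear-quadratic stochastic differential games: an α-potential approach. arXiv:2602.16555.

[10] H. Feng, J. Lavaei. On the exponential number of connected components for the feasible set of optimal decentralized control problems. *ACC*, 2019.

[11] Y. Ding, H. Feng, J. Lavaei. Aggressive local search for constrained optimal control problems with many local minima. arXiv:1903.08634.

[12] Y. Liu, G. Jing, L. Wang. Action-dependent policies for multi-agent linear quadratic regulation. arXiv:2611.24056.

[13] L. Venturi, A. S. Bandeira, J. Bruna. Spurious valleys in one-hidden-layer neural network optimization landscapes. *JMLR* 20, 2019.

[14] Q.-T. Le, E. Riccietti, R. Gribonval. Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. *SIAM J. Matrix Anal. Appl.* 44, 2023.

[15] J. Anderson, J. C. Doyle, S. H. Low, N. Matni. System level synthesis. *Annual Reviews in Control* 47, 2019.

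[16] D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior in semialgebraic optimization. *SIAM J. Optim.* 26, 2016.

[17] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[18] R. S. Varga. *Matrix Iterative Analysis*, 2nd ed. Springer, 2000.

[19] H. Samelson, R. M. Thrall, O. Wesler. A partition theorem for Euclidean n-space. *Proc. Amer. Math. Soc.* 9, 1958.

[20] J. Nocedal, S. J. Wright. *Numerical Optimization*, 2nd ed. Springer, 2006.

[21] S. S. Du, W. Hu, J. D. Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. *NeurIPS*, 2018.

## Appendix A. Additive noise

Add a term $\varepsilon w^i_t$ to the dynamics (1). Assume that the $w^i_t$ have zero mean and positive definite covariances, and that they are independent of each other and of $x_0$. The game remains a potential game. Let $\Pi_\varepsilon$ denote its potential.

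**Proposition 13.** For $\varepsilon>0$, the potential $\Pi_\varepsilon$ is coercive. Let $C$ be a trap of the noise-free game. There is $\gamma>0$ such that, for all small $\varepsilon>0$, the set $C$ contains a local minimizer of $\Pi_\varepsilon$, and the Nash gap of the noisy game is at least $\gamma$ throughout $C$.

Consequently, the trap counts in Theorems 6 and 7 are lower bounds on the number of non-equilibrium local minima under small noise.

*Proof.* By independence,
$$\Pi_\varepsilon(k)=\Pi(k)+\varepsilon^2\sum_i\Psi^i(k^i),$$
where $\Psi^i\ge0$ is the polynomial cost caused by the noise of agent $i$. For $t\ge1$, the action $u^i_t$ contains the independent term $-\varepsilon k^i_tw^i_{t-1}$. Hence $\Psi^i\ge c\sum_{t\ge1}|k^i_t|^2$ for some $c>0$. Since $v^i_0=-k^i_0$, we also have $\Pi\ge c\sum_i|k^i_0|^2$, after decreasing $c$. This proves coercivity.

Let $C$ be a component of $\{\Pi<\alpha\}$. Choose $\hat k\in C$ and $\beta\in(\Pi(\hat k),\alpha)$. For small $\varepsilon$, we have $\Pi_\varepsilon(\hat k)<\beta$. The set $C\cap\{\Pi_\varepsilon\le\beta\}$ is bounded. It is also closed, because its limit points satisfy $\Pi\le\beta<\alpha$ and so lie in $C$. A minimizer of $\Pi_\varepsilon$ on this set lies in the open set $C\cap\{\Pi_\varepsilon<\beta\}$, and is therefore a local minimizer.

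Finally, the closure of $v(C)$ is compact and does not contain $v^*$. By the proof of Lemma 3, at each of its points some agent has a gain $\tilde k^i$ whose response strictly lowers $F$. By compactness, there are $\gamma>0$ and a finite list of such deviations, one of which lowers $\Pi$ by at least $2\gamma$ at each $k\in C$. In the noisy game, that deviation lowers the agent's loss by at least $2\gamma-\varepsilon^2\Psi^i(\tilde k^i)$. This exceeds $\gamma$ for all small $\varepsilon$. $\square$
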